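\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\APS}{\mathrm{APS}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\conv}{\operatorname{conv}}
\title{\Large\bf EFX, Pareto optimality and exact shares for two types of identical goods with quasi-concave utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Indivisible goods of two types, with any number of identical copies of each, are to be divided among any number of agents. We prove that if the utilities are continuous, strictly increasing and quasi-concave, then one allocation is simultaneously envy-free up to any good (EFX), Pareto optimal and maximin share fair. The utilities need not be additive or separable. For unequal entitlements we obtain AnyPrice shares and a coalitional form of EFX in which bundles are scaled by entitlements. The fairness guarantees hold for all non-decreasing quasi-concave utilities, and the allocation is found in time polynomial in the numbers of agents and goods. Quasi-concavity on the integer grid defines a maximal domain for maximin shares. With three types, both maximin shares and the combination of EFX with Pareto optimality can fail for two agents with separable concave utilities. For $k$ types and arbitrary non-decreasing utilities, EFX and exact shares can be guaranteed to all but $k-1$ agents.
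\end{abstract}

\section{Introduction and related literature}

A division of indivisible goods is usually judged by whether it avoids envy, whether it gives every agent her share, and whether it is efficient. In general these requirements conflict. Many resources, however, consist of numerous identical units of very few kinds, such as processor cores and memory blocks, or doses of two vaccines. Utilities for such resources are seldom additive: further units matter less, and the kinds may complement each other. We show that for two kinds the three requirements are compatible under the standard assumptions of consumer theory.

Write $\N=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. There are agents $A_1,\ldots,A_n$ and $k$ types of goods, with $m_g$ identical copies of type $g$. Put $\mm=(m_1,\ldots,m_k)$ and $m=\sum_g m_g\geq 1$. A bundle is a vector in $\N^k$, and $e_g$ denotes a single good of type $g$. Inequalities between vectors are coordinatewise. Agent $A_i$ has a non-decreasing utility function $u_i:\N^k\to\mathbb{R}$ and an entitlement $w_i>0$, where $\sum_i w_i=1$. An allocation is a list of bundles $(X_1,\ldots,X_n)$ with $\sum_i X_i=\mm$, so no good is ever discarded. For $J\subseteq[n]$ write $w(J)=\sum_{j\in J}w_j$ and $X_J=\sum_{j\in J}X_j$.

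Our starting point is the work of Zaker \cite{Z} on $(k;F,W)$-scenarios. There the utilities are separable, that is, $u_i(x_1,\ldots,x_k)=\sum_g f_{ig}(x_g)$ with each $f_{ig}$ strictly increasing. We use the version with one entitlement per agent, and call a scenario concave if all increments $f_{ig}(x+1)-f_{ig}(x)$ are non-increasing in $x$. The results of \cite{Z} on envy and shares concern one type, where every allocation is Pareto optimal. Efficiency is also asserted there to be automatic for $k\geq2$, but with summed utilities it is not, since two agents may gain by swapping goods of different types. Two types are thus the first case in which fairness and efficiency have to be reconciled.

{\bf The paper is arranged as follows.} Definitions and earlier work occupy the remainder of this section. Section 2 constructs prices at which the market for two types clears fractionally, and rounds the solution. Theorem \ref{market} turns this into a competitive equilibrium whose total budget error is less than the price of one good. Our main result is Theorem \ref{main}. For two types and quasi-concave utilities it gives coalitional EFX together with AnyPrice shares, and for regular utilities (Definition \ref{qc}) it adds Pareto optimality. This covers every concave $(2;F,W)$-scenario. Proposition \ref{algo} gives an algorithm polynomial in $n$ and $m$. Propositions \ref{maximal}, \ref{nonconcave} and \ref{three} show that the theorem fails without quasi-concavity and fails for three types. Theorem \ref{ktypes} treats $k$ types and arbitrary non-decreasing utilities, with at most $k-1$ agents excepted.

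\begin{defin}\label{qc}
A function $u:\N^k\to\mathbb{R}$ is quasi-concave if
\begin{equation}\label{eqqc}
u(Y)\geq \min_{\ell} u(X^\ell)
\end{equation}
whenever $Y,X^1,\ldots,X^r$ are bundles and $Y\geq\sum_\ell\lambda_\ell X^\ell$ for some positive numbers $\lambda_\ell$ with sum $1$. It is regular if, in addition, equality in \eqref{eqqc} occurs only when $Y=\sum_\ell\lambda_\ell X^\ell$ and all the values $u(X^\ell)$ are equal.
\end{defin}

The case $r=1$ shows that a quasi-concave function in this sense is non-decreasing and that a regular one is strictly increasing. Both properties depend only on how the agent ranks bundles. By Lemma \ref{standard} below, the perfect complements utility $\min\{ax_1,bx_2\}$ and the capped utility $\min\{ax_1+bx_2,c\}$ are quasi-concave for $a,b,c>0$. The utilities $ax_1+bx_2$, $(1+x_1)^a(1+x_2)^b$ and $(\sqrt{x_1}+a\sqrt{x_2})^2$ are regular.

\begin{defin}
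An allocation $(X_1,\ldots,X_n)$ is called

EFX if $u_i(X_i)\geq u_i(X_j-e_g)$ for all $i,j$ and every type $g$ present in $X_j$;

EF1 if for all $i,j$ with $X_j\neq0$ this inequality holds for some such $g$;

PO (Pareto optimal) if no allocation is at least as good for every agent and better for some agent.

The maximin share $\MMS_i$ is the maximum of $\min_j u_i(Y_j)$ over all allocations $(Y_1,\ldots,Y_n)$. The AnyPrice share $\APS_i$ is the minimum, over all non-negative prices on the $m$ goods with sum $1$, of the largest utility that $A_i$ can buy with budget $w_i$. An allocation is MMS (resp. APS) if every $A_i$ has utility at least $\MMS_i$ (resp. $\APS_i$).
\end{defin}

EF1 and MMS come from Budish \cite{Bu}, EFX from Caragiannis et al. \cite{CKMPSW}, and APS from Babaioff et al. \cite{BEF}. For equal entitlements $\APS_i\geq\MMS_i$, because the cheapest of $n$ parts is always affordable.

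The weighted version of EFX in \cite{Z} requires $u_i(X_i)/w_i\geq u_i(X_j-e_g)/w_j$. Conditions of this kind are known to fail for non-additive utilities \cite{CISZ}, and one type already suffices. Take five identical goods, $w=(1/3,2/3)$, $u_1(x)=x$ and $u_2(x)=\min\{11x,10+x\}$. The condition for $A_2$ allows $A_1$ at most one good, while the condition for $A_1$ requires at least two. We therefore apply entitlements to quantities instead of utilities. We also allow coalitions to compare their holdings, in the spirit of Varian \cite{V}.

\begin{defin}\label{cefx}
An allocation is CEFX (coalitionally envy-free up to any good) if the following holds for all non-empty $I,J\subseteq[n]$ and every type $g$ present in $X_J$. Whenever bundles $Y_i$, $i\in I$, satisfy
$$\sum_{i\in I}Y_i\leq\frac{w(I)}{w(J)}\,(X_J-e_g),$$
some $i\in I$ has $u_i(Y_i)\leq u_i(X_i)$.
\end{defin}

For equal entitlements and $|I|=|J|=1$ this is exactly EFX. Only one good is removed from the whole coalition $J$, whereas the group fairness relaxations of Conitzer et al. \cite{CFSV} allow one good per agent.

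The closest earlier results assume additive utilities. For two types, Gorantla et al. \cite{GMV} proved that EFX allocations exist. Davidiuk et al. \cite{DDIS} obtained EFX+PO for positive values, with a running time logarithmic in $m$. Chen et al. \cite{CWZ} obtained MMS allocations, building on the planar geometry of McCormick et al. \cite{MSS}, and proposed non-additive utilities on two types as a direction for further work. Theorem \ref{main} contains these three existence results for goods. As far as we know, obtaining all the guarantees in one allocation is new even in the additive case. For three types and additive utilities, EFX alone was recently established by arguments that vary a relative price \cite{E3,ZDI}.

On the negative side, EFX allocations need not exist for submodular utilities \cite{AMM}, and EFX+PO allocations need not exist for positive additive utilities \cite{MRT}. Mackenzie and Suzuki \cite{MS} showed that even EF1+PO can fail for submodular utilities on two types, and Teh \cite{T} made their example strictly increasing. Diminishing marginal utility alone is therefore not enough when the types interact.

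Our proof follows a classical scheme, due to Starr \cite{St} and based on the Shapley--Folkman lemma: convexify demand, find an equilibrium, and observe that few agents have fractional bundles. Deriving fairness from an approximate equilibrium is an idea of Budish \cite{Bu}, and certifying envy bounds through the prices of bundles follows Barman et al. \cite{BKV}. What we add is a choice of demand and a rounding step for which the entire error is smaller than the cheapest good. An error this small yields EFX, and for regular utilities it stays this small after every Pareto improvement.

\section{Prices, demands and rounding}

We first relate Definition \ref{qc} to the usual assumptions. A function on the non-negative real orthant is quasi-concave in the usual sense if all its upper level sets are convex.

\begin{lemma}\label{standard}
Let $u$ be non-decreasing and quasi-concave on the non-negative real orthant. Then its restriction to $\N^k$ is quasi-concave. If $u$ is also continuous and strictly increasing in each coordinate, the restriction is regular. In particular, the utilities of a concave $(k;F,W)$-scenario are regular.
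\end{lemma}

\begin{proof}
Let $Z=\sum_\ell\lambda_\ell X^\ell\leq Y$ and $\mu=\min_\ell u(X^\ell)$. Then $u(Y)\geq u(Z)\geq\mu$. Now assume continuity and strict monotonicity. If $Y\neq Z$, then $u(Y)>u(Z)$. If, say, $u(X^1)>\mu$, then $X^1\neq0$ and $u(\theta X^1)\geq\mu$ for some $\theta\in(0,1)$. The point $Z'=Z-\lambda_1(1-\theta)X^1$ then satisfies $u(Z)>u(Z')\geq\mu$. In either case \eqref{eqqc} is strict. For the last assertion, interpolate each $f_{ig}$ linearly between consecutive integers. The sum is continuous, strictly increasing and concave.
\end{proof}

From here to the end of Section 3 we take $k=2$. In the rest of this section the utilities are only assumed to be non-decreasing. Set
$$\varepsilon=\frac1{m+n+2},\qquad \Omega=[\varepsilon,1-\varepsilon]\times[0,n].$$
A point $(t,s)\in\Omega$ determines prices $p$, the smaller price $\pi$, a total budget $\beta$ and individual budgets $b_i$:
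$$p=(t,1-t),\qquad \pi=\min\{p_1,p_2\},\qquad \beta=p\cdot\mm+s,\qquad b_i=w_i\beta.$$
A bundle $X$ is affordable for $A_i$ if $p\cdot X\leq b_i$. Since $\beta\leq m+n$, every affordable bundle belongs to the finite set
$$\mathcal{B}=\{(x_1,x_2)\in\N^2:\ x_1+x_2\leq(m+n)/\varepsilon\}.$$
Define
$$\rho_i=\min_{\varepsilon\leq t\leq1-\varepsilon}\ \max\{u_i(X):\ X\in\N^2,\ p\cdot X\leq w_i\,p\cdot\mm\}.$$
The minimum exists because the inner maximum takes finitely many values. Pricing every copy of type $g$ at $p_g/(p\cdot\mm)$ shows that $\rho_i\geq\APS_i$.

The demand set $D_i=D_i(t,s)$ consists of the bundles $X$ satisfying the following conditions, where $Y$ ranges over $\N^2$.

(D1) $b_i-\pi\leq p\cdot X\leq b_i$.

(D2) $u_i(X)\geq\rho_i$.

(D3) If $u_i(Y)>u_i(X)$, then $p\cdot Y\geq b_i$.

When $u_i$ is strictly increasing we impose one more condition.

(D4) If $u_i(Y)\geq u_i(X)$, then $p\cdot Y\geq p\cdot X$.

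Condition (D3) tolerates a better bundle that costs exactly $b_i$. This is what makes demand closed under limits.

\begin{lemma}\label{demand}
For each $i$ and each $(t,s)\in\Omega$, the set $D_i(t,s)$ is a non-empty subset of $\mathcal{B}$. For each $X\in\mathcal{B}$, the set $\{(t,s)\in\Omega:X\in D_i(t,s)\}$ is a closed convex polygon, possibly degenerate or empty.
\end{lemma}

\begin{proof}
Every affordable bundle of maximum utility satisfies (D3). It also satisfies (D2), because $b_i\geq w_i\,p\cdot\mm$. Adding copies of the cheaper type for as long as the budget allows gives such a bundle satisfying (D1). If $u_i$ is strictly increasing, take instead a cheapest bundle among the affordable ones of maximum utility. It satisfies (D4). It also satisfies (D1), since adding any good must make it unaffordable.

Now fix $X$. Condition (D2) does not depend on $(t,s)$. Condition (D1) says that $p\cdot X\leq b_i\leq p\cdot(X+e_g)$ for $g=1,2$. Given (D1), conditions (D3) and (D4) hold automatically for $Y\notin\mathcal{B}$. We are left with finitely many weak inequalities, all linear in $(t,s)$.
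\end{proof}

We use Kakutani's theorem \cite{K}: a correspondence from a non-empty compact convex subset of a Euclidean space to itself, with closed graph and non-empty convex values, has a fixed point.

\begin{prop}\label{fractional}
There is $(t,s)\in\Omega$ such that $\mm\in\sum_i\conv D_i(t,s)$.
\end{prop}

\begin{proof}
Let $K=n\cdot\conv\mathcal{B}$. Assign to $(t,s,z)\in\Omega\times K$ the set of all $(t',s',z')$ such that
\begin{itemize}
\item $t'$ maximizes $t'(z_1-m_1)$ on $[\varepsilon,1-\varepsilon]$,
\item $s'$ maximizes $s'\,p\cdot(\mm-z)$ on $[0,n]$, where $p=(t,1-t)$,
\item $z'\in\sum_i\conv D_i(t,s)$.
\end{itemize}
These sets are non-empty and convex. The first two conditions are preserved under limits. So is the third: along a convergent sequence we may assume that each $D_i$ is constant, and by Lemma \ref{demand} this constant set is contained in the demand set at the limit. Hence there is a fixed point $(t,s,z)$. Summing (D1) gives
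\begin{equation}\label{window}
\beta-n\pi\leq p\cdot z\leq\beta.
\end{equation}
If $p\cdot z<p\cdot\mm$, then $s=n$, contradicting the left inequality. If $p\cdot z>p\cdot\mm$, then $s=0$, contradicting the right one. Thus $p\cdot z=p\cdot\mm$.

Suppose that $z\neq\mm$. Then $z_g>m_g$ for one type $g$, and the reverse inequality holds for the other type. The condition on $t$ gives $p_g=1-\varepsilon$ and $\pi=\varepsilon$. Choose from each $D_i$ a bundle with the largest number of goods of type $g$. Together these bundles contain at least $z_g$ such goods, hence at least $m_g+1$. They are affordable, so by \eqref{window}
$$(1-\varepsilon)(m_g+1)\leq\beta\leq p\cdot\mm+n\varepsilon\leq(1-\varepsilon)m_g+\varepsilon(m+n).$$
This gives $1\leq\varepsilon(m+n+1)$, contrary to the choice of $\varepsilon$.
\end{proof}

The next step is where having two types matters. All agents but one receive a demanded bundle, and the last agent receives at least an average of demanded bundles.

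\begin{prop}\label{round}
Suppose that $\mm\in\sum_i\conv D_i(t,s)$. Then there are an allocation $(X_1,\ldots,X_n)$ and an index $j$ such that

(i) $X_i\in D_i$ for every $i\neq j$,

(ii) $X_j\geq Z$ for some $Z\in\conv D_j$,

(iii) $p\cdot X_j<b_j+\pi$.
\end{prop}

\begin{proof}
The system
\begin{equation}\label{lp}
\sum_{i}\sum_{X\in D_i}\lambda_{iX}X=\mm,\qquad \sum_{X\in D_i}\lambda_{iX}=1\quad(i\in[n]),\qquad\lambda\geq0
\end{equation}
is feasible and has $n+2$ equations. Take a basic solution, so that at most $n+2$ variables are positive. Put $Z_i=\sum_X\lambda_{iX}X$ and note that $p\cdot Z_i\leq b_i$. Call an agent mixed if she has more than one positive variable. If at most one agent is mixed, then all the $Z_i$ are integral, because their sum is. In this case take $X_i=Z_i$, and let $j$ be the mixed agent if there is one and any agent otherwise.

Otherwise exactly two agents are mixed, say $A_1$ and $A_2$, and each has two positive variables. Write
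$$Z_i=(1-\alpha_i)P_i+\alpha_iQ_i,\qquad P_i,Q_i\in D_i,\quad 0<\alpha_i<1\quad(i=1,2).$$
One homogeneous equation in two unknowns has a non-zero solution. So there is $d=(d_1,d_2)\neq0$ for which $d_1(Q_1-P_1)+d_2(Q_2-P_2)$ has second coordinate zero. Replacing $d$ by $-d$ if necessary, its first coordinate is at most zero. Move $(\alpha_1,\alpha_2)$ in direction $d$ until it reaches the boundary of $[0,1]^2$. This yields points $Z'_i\in\conv D_i$ with
$$Z'_1+Z'_2\leq Z_1+Z_2,$$
one of which is an endpoint of its segment. After renaming, $Z'_1=P_1$.

Set $X_1=P_1$, $X_i=Z_i$ for $i\geq3$, and $X_2=\mm-\sum_{i\neq2}X_i$. Then $X_2$ is integral and $X_2=Z_1+Z_2-P_1\geq Z'_2\geq0$. Thus (i) and (ii) hold with $j=2$. By (D1) the prices of $P_1$ and $Q_1$ differ by at most $\pi$. Therefore
$$p\cdot X_2=p\cdot Z_2+\alpha_1\,p\cdot(Q_1-P_1)\leq b_2+\alpha_1\pi<b_2+\pi,$$
which is (iii).
\end{proof}

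\section{Envy-freeness, shares and Pareto optimality}

Write $a^+=\max\{a,0\}$.

\begin{thm}\label{market}
Let there be two types of goods, quasi-concave utilities and arbitrary entitlements. Then there are positive prices $p$, budgets $b_i=w_i\beta$ with $\beta\geq p\cdot\mm$, and an allocation $(X_1,\ldots,X_n)$ such that

(E1) every bundle that $A_i$ strictly prefers to $X_i$ costs at least $b_i$,

(E2) $\sum_i(p\cdot X_i-b_i)^+<\min\{p_1,p_2\}$,

(E3) $u_i(X_i)\geq\APS_i$ for every $i$.

If all utilities are regular, these can be chosen so that (E1)--(E3) also hold, with the same prices and budgets, for every allocation $(X'_1,\ldots,X'_n)$ with $u_i(X'_i)\geq u_i(X_i)$ for all $i$.
\end{thm}

\begin{proof}
Take $(t,s)$ from Proposition \ref{fractional}, and the allocation and index $j$ from Proposition \ref{round}. Write $X_j\geq\sum_\ell\lambda_\ell X^\ell$, where $X^\ell\in D_j$ and the $\lambda_\ell$ are positive with sum $1$. By quasi-concavity, $u_j(X_j)\geq u_j(X^\ell)$ for some $\ell$. Hence every agent likes her bundle at least as much as some member of her demand set. Conditions (D3) and (D2) now give (E1) and (E3). Only $A_j$ can exceed her budget, and by less than $\pi$. This is (E2).

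Assume now that the utilities are regular, so that (D4) is in force. Put $c_i=\min\{p\cdot X_i,b_i\}$.

{\bf Claim.} If $u_i(Y)\geq u_i(X_i)$, then $p\cdot Y\geq c_i$.

For $i\neq j$ this is (D4). For $i=j$ there are two cases.

Case 1. $u_j(X_j)>u_j(X^\ell)$ for some $\ell$. Then (D3), applied to $X^\ell$, gives $p\cdot Y\geq b_j\geq c_j$.

Case 2. $u_j(X_j)=\min_\ell u_j(X^\ell)$. By regularity, $X_j=\sum_\ell\lambda_\ell X^\ell$ and $u_j(X^\ell)=u_j(X_j)$ for all $\ell$. Then (D4) gives $p\cdot Y\geq p\cdot X^\ell$ for all $\ell$. Averaging, $p\cdot Y\geq p\cdot X_j\geq c_j$. This proves the claim.

Let $(X'_1,\ldots,X'_n)$ be as in the statement. It inherits (E1) and (E3). We have $c_i\leq b_i$ and, by the claim, $c_i\leq p\cdot X'_i$. Both allocations have total price $p\cdot\mm$, so
$$\sum_i(p\cdot X'_i-b_i)^+\leq\sum_i(p\cdot X'_i-c_i)=\sum_i(p\cdot X_i-c_i)=\sum_i(p\cdot X_i-b_i)^+<\pi.$$
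Thus (E2) holds as well.
\end{proof}

\begin{thm}\label{main}
Let there be two types of goods and any number of agents with arbitrary entitlements.

(i) If all utilities are quasi-concave, some allocation is CEFX and APS.

(ii) If all utilities are regular, some allocation is CEFX, APS and PO.
\end{thm}

\begin{proof}
We show that (E1) and (E2) imply CEFX. Let $I$, $J$, $g$ and the bundles $Y_i$ be as in Definition \ref{cefx}. By (E2),
$$p\cdot(X_J-e_g)<w(J)\beta+\pi-p_g\leq w(J)\beta.$$
Hence $\sum_{i\in I}p\cdot Y_i<w(I)\beta$, and $p\cdot Y_i<b_i$ for some $i\in I$. By (E1) this agent does not strictly prefer $Y_i$ to $X_i$. Together with (E3) this proves (i).

There are finitely many allocations, so some PO allocation is at least as good for every agent as the one in Theorem \ref{market}. For regular utilities it satisfies (E1)--(E3), which proves (ii).
\end{proof}

Taking equal entitlements and applying Lemma \ref{standard}, we obtain the following.

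\begin{cor}
For two types of goods and continuous, strictly increasing, quasi-concave utilities, some allocation is simultaneously EFX, MMS and PO. In particular this holds in every concave $(2;F,W)$-scenario with equal entitlements.
\end{cor}

The fixed point can be replaced by a finite enumeration. Let $\mathcal{L}$ consist of the four lines bounding $\Omega$ and all lines in the $(t,s)$-plane given by one of the equations
$$p\cdot X=b_i,\qquad p\cdot(X+e_g)=b_i,\qquad p\cdot X=p\cdot Y,$$
where $i\in[n]$, $g\in\{1,2\}$ and $X,Y\in\mathcal{B}$. Equations that do not define a line are ignored.

{\bf Name:} TTA (Two-Type Allocation)\\
{\bf Input:} $\mm=(m_1,m_2)$, rational entitlements, quasi-concave utilities\\
{\bf Output:} A CEFX and APS allocation, also PO when the utilities are given as regular

1. compute $\rho_1,\ldots,\rho_n$\\
2. {\bf for} each $(t,s)\in\Omega$ where two distinct lines of $\mathcal{L}$ meet {\bf do}\\
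3. \hspace*{1em} compute $D_1(t,s),\ldots,D_n(t,s)$\\
4. \hspace*{1em} {\bf if} \eqref{lp} is feasible {\bf then} take a basic solution and leave the loop\\
5. round this solution to $(X_1,\ldots,X_n)$ as in Proposition \ref{round}\\
6. {\bf if} the utilities are regular {\bf then} pass to a PO allocation in which no agent is worse off\\
7. {\bf return} the allocation

\begin{prop}\label{algo}
TTA is correct and runs in time polynomial in $n$, $m$ and the bit length of the entitlements. It accesses the utilities only by asking an agent to compare two bundles.
\end{prop}

\begin{proof}
Fix a solution of \eqref{lp} at the point given by Proposition \ref{fractional}. By Lemma \ref{demand}, the points of $\Omega$ at which all bundles used by this solution remain demanded form a non-empty compact polygon. Any vertex of it lies on two distinct lines of $\mathcal{L}$. Hence the loop finds a feasible system. The proofs of Theorems \ref{market} and \ref{main} apply to every such point, so the output is correct.

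We have $|\mathcal{B}|=\mathcal{O}((m+n)^4)$, so there are polynomially many lines and intersection points. Each agent's ranking of $\mathcal{B}$ is found by sorting. The set over which the maximum defining $\rho_i$ is taken changes at no more than $|\mathcal{B}|$ values of $t$. Testing these values, the two endpoints and one point in each intervening interval identifies a bundle of utility $\rho_i$. Step 3 is a direct check on $\mathcal{B}$, Step 4 is linear programming, and Step 5 is explicit.

For Step 6, let $r_i(Y)$ be the number of bundles in $\mathcal{B}$ that $A_i$ ranks strictly below $Y$. Maximize $\sum_i r_i(Y_i)$ over allocations with $u_i(Y_i)\geq u_i(X_i)$ for all $i$. Any maximizer is PO. It is found in $\mathcal{O}(nm^4)$ operations by dynamic programming, where a state records how many agents have been served and how many goods of each type they have received.
\end{proof}

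As in \cite{Z}, the running time is measured in $m$. We do not claim a bound polynomial in $\log m$.

\section{General utility functions and more types}

A single agent whose utility is not quasi-concave can destroy the share guarantee, however slight the violation.

\begin{prop}\label{maximal}
Let $u:\N^2\to\mathbb{R}$ be non-decreasing and not quasi-concave. Then there is an instance with two types and no MMS allocation, in which one agent has utility $u$ and all the others have the same strictly increasing separable concave utility.
\end{prop}

\begin{proof}
There are bundles $Y=(y_1,y_2)$ and $X^1,\ldots,X^r$ such that $u(Y)<\min_\ell u(X^\ell)$ and the system
$$\sum_\ell\lambda_\ell X^\ell\leq Y,\qquad\sum_\ell\lambda_\ell=1,\qquad\lambda\geq0$$
is feasible. In particular $Y\neq0$. The system has a rational solution. Let $n\geq2$ be a common denominator of its entries, and take $n$ agents and $\mm=nY$. Since $\mm\geq\sum_\ell(n\lambda_\ell)X^\ell$, the goods can be split into $n$ bundles each containing some $X^\ell$. Giving $A_1$ the utility $u$, we obtain $\MMS_1>u(Y)$.

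Give every other agent the utility
$$v(x_1,x_2)=\sum_{g=1}^2\big(x_g+m\min\{x_g,y_g\}\big).$$
Her maximin share is at least $v(Y)$. A bundle $X\leq\mm$ that does not contain $Y$ has $v(X)\leq m+m(y_1+y_2-1)<v(Y)$. In an MMS allocation each of these $n-1$ agents would therefore receive at least $Y$. This leaves at most $Y$ for $A_1$, which is below her share.
\end{proof}

\begin{cor}
Let $\mathcal{U}$ be a class of non-decreasing functions on $\N^2$ that contains all strictly increasing separable concave ones. Every instance with utilities in $\mathcal{U}$ has an MMS allocation if and only if all members of $\mathcal{U}$ are quasi-concave.
\end{cor}

Without concavity, envy and efficiency also conflict within the separable model of \cite{Z}. The next example is a separable realization of the pattern of Mackenzie and Suzuki \cite{MS}.

\begin{prop}\label{nonconcave}
Some $(2;F,W)$-scenario with two agents has no EF1+PO allocation.
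\end{prop}

\begin{proof}
Let $\mm=(5,3)$, and let the functions take the following values at $0,1,2,\ldots$:
$$f_{11}=(0,1,4,5,6,12),\quad f_{12}=(0,3,4,5),$$
$$f_{21}=(0,1,2,4,7,8),\quad f_{22}=(0,1,3,6).$$
Extend them to larger arguments in any strictly increasing way. The table lists $(u_1,u_2)$ when $A_1$ receives $(x,y)$ and $A_2$ receives the rest.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & $x=0$ & $x=1$ & $x=2$ & $x=3$ & $x=4$ & $x=5$\\ \hline
$y=0$ & $(0,14)$ & $(1,13)$ & $(4,10)$ & $(5,8)$ & $(6,7)$ & $(12,6)$\\
$y=1$ & $(3,11)$ & $(4,10)$ & $(7,7)$ & $(8,5)$ & $(9,4)$ & $(15,3)$\\
$y=2$ & $(4,9)$ & $(5,8)$ & $(8,5)$ & $(9,3)$ & $(10,2)$ & $(16,1)$\\
$y=3$ & $(5,8)$ & $(6,7)$ & $(9,4)$ & $(10,2)$ & $(11,1)$ & $(17,0)$\\ \hline
\end{tabular}
\end{center}
If $x+y\leq3$ and $(x,y)\neq(2,1)$, then $A_1$ has utility at most $5$, while any four goods are worth at least $6$ to her. If $(x,y)=(2,1)$, she has utility $7$, while $u_1(2,2)=u_1(3,1)=8$. If $x=5$, then $A_2$ has utility at most $6$, while $u_2(4,0)=7$. None of these allocations is EF1. Every remaining entry is dominated by $(7,7)$ or $(12,6)$.
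\end{proof}

This example has EFX allocations that are not PO, since two agents always admit EFX. We do not know whether EFX alone is always attainable for two types, any number of agents and arbitrary non-decreasing utilities.

Next we show that Theorem \ref{main} does not extend to three types.

\begin{prop}\label{three}
Some concave $(3;F,W)$-scenario with two agents and seven goods has no EFX+PO allocation and no MMS allocation.
\end{prop}

\begin{proof}
Let $\mm=(3,3,1)$ and $\varphi(x)=\min\{21x,20+x\}$. Define
$$u_1(x,y,z)=4x+\varphi(y)+10z,\qquad u_2(x,y,z)=\varphi(x)+4y+10z.$$
Exchanging the agents and the first two types preserves the scenario. So we may assume that $X_1=(x,y,0)$ and $X_2=(3-x,3-y,1)$.

Case 1. $y=0$. Then $u_1(X_1)\leq12<23\leq u_1(X_2-e_3)$.

Case 2. $y\geq1$ and $x=3$. Then $u_2(X_2)\leq18<22\leq u_2(X_1-e_1)$.

Case 3. $y\in\{1,2\}$ and $x\leq2$. Then $u_1(X_1)\leq30<31\leq u_1(X_2-e_1)$.

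Case 4. $y=3$ and $x=2$. Then $u_2(X_2)=31<33=u_2(X_1-e_1)$.

Case 5. $y=3$ and $x\leq1$. If $A_1$ trades a good of type 2 for a good of type 1, both utilities rise by $3$.

The allocation is not EFX in Cases 1--4 and is not PO in Case 5.

The partition $(0,2,1)$, $(3,1,0)$ shows that $\MMS_1\geq32$, and by symmetry $\MMS_2\geq32$. If $x\leq2$, then $u_1(X_1)\leq31$. If $x=3$, then $u_2(X_2)\leq22$. So no allocation is MMS.
\end{proof}

We finish with what the method gives for any number of types and no concavity assumption. The number of excepted agents depends on neither $n$ nor $m$.

\begin{thm}\label{ktypes}
Let there be $k$ types of goods, arbitrary non-decreasing utilities and arbitrary entitlements. There are an allocation and a set $E\subseteq[n]$ with $|E|\leq k-1$ such that for every $i\notin E$:

(i) $u_i(X_i)\geq\APS_i$,

(ii) $u_i(X_i)\geq u_i(Y)$ for every $j\in[n]$, every type $g$ present in $X_j$ and every bundle $Y\leq(w_i/w_j)(X_j-e_g)$.

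In particular, for equal entitlements all but at most $k-1$ agents receive their maximin shares and satisfy the EFX condition towards every agent.
\end{thm}

\begin{proof}
For $0<\varepsilon<1/k$, let $p$ range over the vectors with $\sum_gp_g=1$ and all $p_g\geq\varepsilon$. Put $\pi=\min_gp_g$, and define $\beta$ and $b_i$ from $s\in[0,n]$ as before. Define $D_i$ by (D1)--(D3) with $\rho_i=\APS_i$. As in Lemma \ref{demand}, these sets are non-empty, lie in a fixed finite set and are closed under limits.

Apply Kakutani's theorem as in Proposition \ref{fractional}, now choosing the new price vector $p'$ to maximize $p'\cdot(z-\mm)$. We obtain $z\in\sum_i\conv D_i$ satisfying \eqref{window} and $p\cdot z=p\cdot\mm$. Moreover, with $\delta=\max_g(z_g-m_g)\geq0$, we have $z_g-m_g=\delta$ whenever $p_g>\varepsilon$. If $\delta=0$, then $z=\mm$.

{\bf Claim.} We have $\delta=0$ for some $\varepsilon$.

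Suppose not, and let $\varepsilon$ tend to $0$ along a sequence on which $p$ converges to a vector $q$. Since $\delta>0$ and $p\cdot(z-\mm)=0$, some price equals $\varepsilon$. Then \eqref{window} gives $s\leq n\varepsilon$, so $b_i\to w_i\,q\cdot\mm$. Let $G=\{g:q_g>0\}$. Along the sequence, the coordinates in $G$ of affordable bundles are bounded, so they form only finitely many vectors. A vector that occurs infinitely often for $A_i$ satisfies $\sum_{g\in G}q_gx_g\leq w_i\,q\cdot\mm$, by passing to the limit. Hence for all small $\varepsilon$ in the sequence, every affordable bundle of $A_i$ satisfies this inequality. It follows that $q\cdot z\leq q\cdot\mm$. But eventually $p_g>\varepsilon$ for all $g\in G$, so that $q\cdot(z-\mm)=\delta>0$. This contradiction proves the claim.

Fix such an $\varepsilon$ and a basic solution of \eqref{lp}, which now has $n+k$ equations. Define $Z_i$ and mixed agents as in Proposition \ref{round}. At most $k$ agents are mixed. Give every unmixed agent her bundle $Z_i\in D_i$. If fewer than $k$ agents are mixed, let $E$ be the set of mixed agents.

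Otherwise each of the $k$ mixed agents uses exactly two bundles $P_i,Q_i$. Choose $d\neq0$ such that $\sum_id_i(Q_i-P_i)$ has coordinates $2,\ldots,k$ equal to zero and first coordinate at most zero. Move in direction $d$ as in Proposition \ref{round} until some mixed agent $A_h$ reaches an endpoint, say $P_h$. Give her $P_h$, and let $E$ consist of the other mixed agents. The move does not increase the total of any type, so the bundles handed out fit within $\mm$. As before, $p\cdot(Z_h-P_h)<\pi$.

In both cases each $i\notin E$ has $X_i\in D_i$, and the remaining goods form a bundle $R$ with
$$p\cdot R<w(E)\beta+\pi.$$
If $E$ is empty, this forces $R=0$. Otherwise hand out $R$ in order of non-increasing price, giving each good to an agent $j\in E$ whose current value of $p\cdot X_j/w_j$ is least. When $A_j$ receives her last good, the goods of $R$ handed out earlier cost at most $p\cdot R-\pi<w(E)\beta$. Her bundle at that moment therefore costs less than $w_j\beta$. Her last good is a cheapest one in her bundle, so $p\cdot(X_j-e_g)<b_j$ for every type $g$ present in $X_j$. For $j\notin E$ the same inequality follows from (D1).

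Consequently every bundle $Y$ in (ii) costs less than $b_i$, and (ii) follows from (D3). Part (i) is (D2).
\end{proof}

\end{document}
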